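# Sharp Speed Limits for the Distributed Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast the distributed stochastic gradient (SG) algorithm of Gan and Liu can converge under the most favorable regressors. Consider $n\ge2$ sensors on a connected undirected graph with Laplacian $L$, a parameter of dimension $m\ge2$, and step sizes with $\mu(1+4\nu)<1$. Let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $\nu L^2$, and put $\rho_q=\mu\big(1/m+(\kappa_1+\dots+\kappa_q)/q\big)$. For all regressors, the error transition matrix has norm at least $R_k^{-\rho_n}$, where $R_k$ is the largest accumulated regressor energy. Conversely, let $p$ be the first index with $\kappa_{p+1}-\kappa_p\ge1$, or $p=n$ if there is none. Then some persistently exciting unit regressors reach the exponent $\rho_p$, also under martingale noise of bounded conditional variance. Thus $\rho_n$ is the exact optimum when $p=n$, for example on every connected graph when $\nu<1/4$. If the gap at $p$ exceeds one, $\rho_p$ is the exact optimum among regressors whose energies are asymptotically proportional and have vanishing relative increments. For $p\ge2$ the exponent $\rho_p$ stays bounded away from zero as $m\to\infty$, whereas the centralized SG algorithm with the same step size cannot exceed $\mu/m$.

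## I. Introduction

The SG algorithm is a basic tool of system identification and adaptive control, and its theory allows dependent and nonstationary regressors [2]. Gan and Liu [1] extended it to sensor networks by adding a consensus term with a diffused gain. Under a cooperative excitation condition, they bounded the error by $O((\log R_k)^{-\delta_1})$ for some $\delta_1>0$. They also showed that the error transition matrix has norm at least a constant times $R_k^{-n}$ [1, Lemma 4.2(ii)]. These bounds leave open how much could be gained by strengthening the assumptions on the regressors.

Related work has mostly treated unfavorable or stationary data. For one sensor, Yao and Zhang [3] raised the admissible logarithmic exponent in the excitation condition from $1/3$ to any number below one. Chitour, Mason and Prandi [4] found the order of the worst decay rate of persistently excited gradient flows. Kar and Moura [5] and Pu, Olshevsky and Paschalidis [6] showed, for time-invariant observation models or costs, that distributed schemes can match their centralized counterparts asymptotically.

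One might therefore expect the centralized exponent $\mu/m$ to be the limit for the network. This is correct for ergodic regressors that do not vanish at any sensor, but it is false in general. Our contributions are the following, for $n,m\ge2$, a connected graph and the step sizes of [1].

(i) We prove the lower bound $R_k^{-\rho_n}$ at every time and for every regressor sequence. It replaces the exponent $n$ of [1] by a number below $1/2$. For regular energies (Assumption 2.2), a gap $\kappa_{q+1}-\kappa_q>1$ lowers the limiting exponent to $\rho_q$.

(ii) We prove that $\rho_p$ is reached by regressors satisfying all the regressor conditions of [1]. This determines the best exponent over all regressors when $p=n$. It also determines the best exponent over regressors with regular energies, for all but finitely many $\nu$ on each graph.

(iii) For two sensors, even $m$ and $\kappa_2<1$, we give a family of rotating regressors that attains the lower bound up to a constant factor.

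The construction makes several Lyapunov exponents equal. This phenomenon is known for systems subjected to strong random rotations [7]. It is also known for small perturbations of matrix products without a dominated splitting, through the work of Bochi and Viana [8] and Bochi and Bonatti [9]. The closest result is due to Bochi and Morris [10, Theorem 3]. They express the least growth rate obtainable by small perturbations of a set of matrices through its first index of domination. Our formula has the same structure, and Lemma 4.4 uses the exchange argument of [8]–[10].

Those results allow perturbations in all matrix directions, and without them the formula can fail [10, Example 1.1]. Here the coupling is fixed, and each sensor controls only one positive semidefinite block of trace one. The main new steps are to perform the exchanges within this family (Lemma 4.3), and to locate and evaluate the obstruction to further exchanges (Theorem 3.2).

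Section II states the problem. Section III proves the lower bounds, and Section IV shows that they are attained. Section V gives the example, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Some Preliminaries

We use Euclidean vector norms and the induced matrix norms, and $\preceq$ is the order on symmetric matrices. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, the $n\times n$ matrix units are $E_{ij}$, and $N=mn$. The constant $C$ may change from line to line.

The weight matrix $\mathcal A=(a_{ij})$ of the graph is symmetric and stochastic. Its Laplacian $L=I-\mathcal A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$.

The exterior power $\wedge^\ell M$ is multiplicative in $M$, and its eigenvalues are the products of $\ell$ eigenvalues of $M$ with distinct indices. For a subspace $\mathcal X\subset\mathbb R^N$, let $[\mathcal X]$ be the wedge product of an orthonormal basis. If $M$ is invertible, $\dim\mathcal X=\ell$ and $\dim\mathcal Y=N-\ell$, then
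$$
\big\langle[\mathcal Y^\perp],(\wedge^\ell M)[\mathcal X]\big\rangle=0
\iff M\mathcal X\cap\mathcal Y\ne\{0\}. \tag{1}
$$

**Lemma 2.1.** If $0\preceq C_j\preceq I$ and $\sum_{j=1}^s\|C_j\|\le b$, then
$$
\Big\|(I-C_s)\cdots(I-C_1)-I+\sum_{j=1}^sC_j\Big\|\le b^2 .
$$

**Proof.** The partial products $M_j$ are contractions and satisfy $M_j=I-\sum_{l\le j}C_lM_{l-1}$. Hence $\|M_j-I\|\le b$. The matrix to be bounded equals $\sum_jC_j(I-M_{j-1})$. ∎

### B. Distributed SG Algorithm

Sensor $i$ observes $y^i_{k+1}=\theta^T\varphi^i_k+\varepsilon^i_{k+1}$, where $\theta\in\mathbb R^m$ is unknown. Put $r_0^i=1$ and
$$
r^i_k=1+\sum_{j=1}^k\|\varphi^i_j\|^2,\qquad R_k=\max_ir^i_k,\qquad
A^i_k=\frac{\varphi^i_k(\varphi^i_k)^T}{r^i_k},\qquad
\alpha^i_k=\operatorname{tr}A^i_k=1-\frac{r^i_{k-1}}{r^i_k}.
$$
The algorithm of [1], started at $k=1$, is
$$
\begin{aligned}
x^i_k&=\sum_j(\mathcal A^Q)_{ij}\alpha^j_k,\qquad
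z^i_k=x^i_k\sum_ja_{ij}(\hat\theta^i_k-\hat\theta^j_k),\\
\hat\theta^i_{k+1}&=\hat\theta^i_k+\mu\frac{\varphi^i_k}{r^i_k}\big(y^i_{k+1}-(\varphi^i_k)^T\hat\theta^i_k\big)-\mu\nu\sum_ja_{ij}(z^i_k-z^j_k).
\end{aligned}
$$
Our results hold for any fixed number $Q\ge0$ of diffusion rounds. The following assumption is in force throughout.

**Assumption 2.1.** The graph is connected, $n,m\ge2$, and $\mu,\nu>0$ satisfy $\mu(1+4\nu)<1$.

Stack the errors $\theta-\hat\theta^i_k$ into $\widetilde\Theta_k$, and the vectors $\varphi^i_k\varepsilon^i_{k+1}/r^i_k$ into $w_k$. With $X_k=\operatorname{diag}(x^1_k,\dots,x^n_k)$, we have
$$
\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k-\mu w_k,\qquad
G_k=\operatorname{diag}(A^1_k,\dots,A^n_k)+\nu(LX_kL)\otimes I_m. \tag{2}
$$
Since $0\preceq G_k\preceq(1+4\nu)(\max_i\alpha^i_k)I$, the transition matrices
$$
\Psi(k,j)=(I-\mu G_{k-1})\cdots(I-\mu G_j)
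$$
are invertible contractions. For a regressor sequence $\varphi$ with $R_k\to\infty$, define its *convergence exponent* by
$$
\rho(\varphi)=\liminf_{k\to\infty}\frac{-\log\|\Psi(k+1,1)\|}{\log R_k}.
$$

Let $K=\nu L^2$ and $\kappa_j=\nu\lambda_j^2$. The kernel of $K$ is spanned by the all-ones vector $\mathbf 1$. Set
$$
\chi_q=\frac1m+\frac1q\sum_{j=1}^q\kappa_j,\qquad \rho_q=\mu\chi_q,\qquad
p=\min\big(\{q<n:\kappa_{q+1}-\kappa_q\ge1\}\cup\{n\}\big).
$$
Because $(L^2)_{ii}=(1-a_{ii})^2+\sum_{j\ne i}a_{ij}^2\le2$, we have
$$
\frac\mu m=\rho_1<\rho_2<\dots<\rho_n=\mu\Big(\frac1m+\frac{\nu\operatorname{tr}L^2}{n}\Big)<\frac12. \tag{3}
$$

The next two assumptions are used only where stated.

**Assumption 2.2 (Regular energies).** We have $r^1_k\to\infty$ and $r^1_k/r^1_{k-1}\to1$, and each ratio $r^i_k/r^1_k$ has a finite positive limit.

**Assumption 2.3.** The noises are martingale differences for a filtration $\{\mathcal F_k\}$ to which the regressors are adapted, and $\sup_{i,k}E(|\varepsilon^i_{k+1}|^2\mid\mathcal F_k)<\infty$ a.s.

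**Remark 2.1.** Assumption 2.2 does not restrict the directions of the regressors. It holds whenever every $r^i_k/k$ has a finite positive limit.

## III. Speed Limits of the Distributed SG Algorithm

We begin with a bound that needs no condition on the data.

**Theorem 3.1.** For every regressor sequence and every $k\ge1$,
$$
\|\Psi(k+1,1)\|\ge R_k^{-\rho_n}.
$$

**Proof.** Fix $k$ and write $\varphi^i_k=\|\varphi^i_k\|u_i$ with $\|u_i\|=1$. Let $D_i$ be the diagonal matrix formed from the $i$th column of $\mathcal A^Q$, so that $\sum_iD_i=I$. Put
$$
Z_i=\mu\big(E_{ii}\otimes u_iu_i^T+\nu(LD_iL)\otimes I_m\big)\succeq0 .
$$
Then $\mu G_k=\sum_i\alpha^i_kZ_i$ and $\sum_iZ_i\preceq I$. The traces $\tau_i=\operatorname{tr}Z_i\ge0$ do not depend on $k$, and their sum is $N\rho_n$.

The function $f(x)=-\log(1-x)$ is convex and vanishes at zero. For every unit vector $v$, Jensen's inequality therefore gives
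$$
f(\mu v^TG_kv)\le\sum_if(\alpha^i_k)\,v^TZ_iv .
$$
Summing over an orthonormal eigenbasis of $G_k$, we get
$$
-\log\det(I-\mu G_k)\le\sum_i\tau_i\log(r^i_k/r^i_{k-1}).
$$
Summing over time gives $\|\Psi(k+1,1)\|^N\ge\det\Psi(k+1,1)\ge R_k^{-N\rho_n}$. ∎

**Remark 3.1.** The centralized SG algorithm adds all innovations with the gain $\mu/r_k$, where $r_k=1+\sum_i\sum_{j\le k}\|\varphi^i_j\|^2\le nR_k$. Its error factors are $I-\mu(1-r_{k-1}/r_k)P_k$ with $P_k\succeq0$ and $\operatorname{tr}P_k=1$. The same proof, with the single matrix $Z=\mu P_k$, bounds the norm of their product below by $r_k^{-\mu/m}$. Hence its exponent is at most $\mu/m$ for all data. This includes the case of one sensor.

A wide gap in the spectrum of $K$ gives a stronger bound. To find it, we measure volume with an indefinite quadratic form, a standard device for Lyapunov exponents [11].

**Lemma 3.1.** Split $\mathbb R^N=\mathcal U\oplus\mathcal U^\perp$ with $1\le d=\dim\mathcal U<N$. Let $H(t)$ and $E(t)$ be piecewise constant, with $H(t)$ symmetric and $\|E(t)\|\le\epsilon$. Suppose that, for some constants $b$ and $\chi$, the diagonal blocks of $H(t)$ satisfy
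$$
H_{11}\preceq bI,\qquad H_{22}\succeq(b+2\epsilon)I,\qquad\operatorname{tr}H_{11}\le d\chi .
$$
Then the transition matrix of $\dot x=-(H+E)x$ over $[0,t]$ has norm at least $e^{-(\chi+\epsilon)t}$.

**Proof.** Let $Z=\binom UV$ be the $N\times d$ solution with $U(0)=I$ and $V(0)=0$, and put $\Gamma=U^TU-V^TV$. The off-diagonal blocks of $H$ cancel in $\dot\Gamma$, so
$$
\dot\Gamma\succeq-2U^T(H_{11}+\epsilon I)U+2V^T(H_{22}-\epsilon I)V .
$$
As long as $\Gamma\succ0$, the inequality $U^TU\succeq\Gamma$ gives $Y:=U\Gamma^{-1}U^T\succeq I$. Moreover, $y:=\operatorname{tr}(Y-I)=\operatorname{tr}(V\Gamma^{-1}V^T)$. Therefore
$$
\tfrac12\tfrac{d}{dt}\log\det\Gamma
\ge-\operatorname{tr}(H_{11}+\epsilon I)-(b+\epsilon)y+(b+\epsilon)y
\ge-d(\chi+\epsilon).
$$
Thus $\det\Gamma$ cannot reach zero in finite time, and $\Gamma$ stays positive definite. Finally, $\|Z(t)\|^{2d}\ge\det\Gamma(t)\ge e^{-2d(\chi+\epsilon)t}$. ∎

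On the time scale $t=\mu\log R_k$, regular energies lead to generators in the set
$$
\mathcal H=\{K\otimes I_m+\operatorname{diag}(P_1,\dots,P_n):\ P_i\succeq0,\ \operatorname{tr}P_i=1\}.
$$
Applying Lemma 3.1 to them gives the following result.

**Theorem 3.2.** Let Assumption 2.2 hold.

(i) If $\kappa_{q+1}-\kappa_q>1$ for some $q<n$, then $\|\Psi(k+1,1)\|\ge R_k^{-\rho_q-o(1)}$.

(ii) If $(r^i_k)^{-1}\sum_{j\le k}\varphi^i_j(\varphi^i_j)^T$ converges for every $i$, then $\|\Psi(k+1,1)\|\ge R_k^{-\mu/m-o(1)}$.

The proof is in Appendix A. Part (ii) applies almost surely to stationary ergodic regressors with $0<E\|\varphi^i_1\|^2<\infty$ for all $i$.

These bounds pass to the estimation error, whatever the noise.

**Corollary 3.1.** Fix a sample path of the regressors and noises with $R_k\to\infty$. Consider the initial estimates for which $\|\widetilde\Theta_{k+1}\|=O(R_k^{-\rho})$ holds with some $\rho>\rho(\varphi)$. They lie in a proper affine subspace of $\mathbb R^N$.

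**Proof.** By (2), this set is closed under affine combinations. If it were all of $\mathbb R^N$, subtracting solutions would bound every column of $\Psi(k+1,1)$ by $O(R_k^{-\rho})$ for a common $\rho>\rho(\varphi)$. This contradicts the definition of $\rho(\varphi)$. ∎

## IV. Attainability of the Speed Limits

Let $g=\max_{j<p}(\kappa_{j+1}-\kappa_j)$, with $g=0$ if $p=1$. Then $g<1$. Put
$$
\eta=\frac{1-g}{2m+3},
$$
and let $\mathcal H_\eta\subset\mathcal H$ be the subset on which $P_i\succ\eta I$ for all $i$. It contains $H_0=K\otimes I_m+I_N/m$.

Let $\mathcal S$ be the semigroup of finite products
$$
M=e^{-t_sH_s}\cdots e^{-t_1H_1},\qquad t_j\ge0,\quad H_j\in\mathcal H_\eta .
$$
It is path connected, since all the $t_j$ can be shrunk to zero. All generators have the same positive trace, so the *duration* $T(M)=\sum_jt_j$ is determined by $\det M$.

We need two properties of this family. Their proofs are in Appendices B and C.

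**Lemma 4.1.** If $\dim\mathcal X+\dim\mathcal Y=N$, then $M\mathcal X\cap\mathcal Y=\{0\}$ for some $M\in\mathcal S$.

**Lemma 4.2.** Let $1\le\ell<mp$. There is $H_*\in\mathcal H_\eta$ whose $\ell$th and $(\ell+1)$th smallest eigenvalues coincide. Their eigenspace is two-dimensional and is spanned by $u\otimes e_a$ and $v\otimes e_b$, where $a\ne b$ and $u,v\in\mathbb R^n$ are unit vectors with no zero entry.

The key step is that transversality can also be destroyed. It rests on the change of sign of a real eigenvector carried around a double eigenvalue, observed by Herzberg and Longuet-Higgins [12]. Related topological arguments are used for controllability on Lie groups in [13].

**Lemma 4.3.** Let $1\le\ell<mp$, $\dim\mathcal X=\ell$ and $\dim\mathcal Y=N-\ell$. Then $M\mathcal X\cap\mathcal Y\ne\{0\}$ for some $M\in\mathcal S$.

**Proof.** By (1) and the connectedness of $\mathcal S$, it suffices to show that
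$$
f(M)=\big\langle[\mathcal Y^\perp],(\wedge^\ell M)[\mathcal X]\big\rangle
$$
takes both signs on $\mathcal S$. Let $\mathcal T$ be the closure of $\{c\wedge^\ell M:c>0,\ M\in\mathcal S\}$. It is a semigroup.

Take $H_*$ from Lemma 4.2. Let $\mathcal W$ be the double eigenspace, and let $\mathcal W_-$ be the span of the $\ell-1$ lower eigenvectors. The matrices
$$
B_1=I_n\otimes(e_ae_a^T-e_be_b^T),\qquad
B_2=(u_1v_1)^{-1}E_{11}\otimes(e_ae_b^T+e_be_a^T)
$$
are block diagonal with symmetric traceless blocks. Their compressions to $\mathcal W$ are $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Given a unit vector $w\in\mathcal W$, we can therefore choose a linear combination $B$ whose compression is $I-2ww^T$.

For small $\epsilon>0$, the matrix $H_*+\epsilon B$ belongs to $\mathcal H_\eta$. By first-order perturbation theory for symmetric matrices [14, Ch. II], the double eigenvalue splits, with shifts $\pm\epsilon+O(\epsilon^2)$. The span $\mathcal Z_\epsilon$ of the lowest $\ell$ eigenvectors tends to $\mathcal W_-\oplus\mathbb Rw$ as $\epsilon\to0$.

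As $t\to\infty$, the matrix $\wedge^\ell e^{-t(H_*+\epsilon B)}$ divided by its norm tends to $[\mathcal Z_\epsilon][\mathcal Z_\epsilon]^T$. Letting $\epsilon\to0$, we obtain
$$
\Pi_w:=z_wz_w^T\in\mathcal T,\qquad z_w=[\mathcal W_-]\wedge w,
$$
where $z_w=w$ if $\ell=1$.

Choose unit vectors $w,w',w''\in\mathcal W$ with pairwise inner products $-1/2$. The map $w\mapsto z_w$ preserves inner products, so
$$
\Pi_w\Pi_{w''}\Pi_{w'}\Pi_w=-\tfrac18\Pi_w .
$$
Hence both $\Pi_w$ and $-\Pi_w$ lie in $\mathcal T$.

By Lemma 4.1 and (1), there are $M_1,M_2\in\mathcal S$ with
$$
\langle z_w,(\wedge^\ell M_1)[\mathcal X]\rangle\ne0,\qquad
\langle[\mathcal Y^\perp],(\wedge^\ell M_2)z_w\rangle\ne0 .
$$
Approximating $\pm\Pi_w$ by positive multiples of $\wedge^\ell M$ with $M\in\mathcal S$, we see that $f(M_2MM_1)$ takes both signs. ∎

We can now equalize the $mp$ slowest decay rates.

**Lemma 4.4.** For every $\chi<\chi_p$, there is $M\in\mathcal S$ with $T(M)>0$ and $\|M\|<e^{-\chi T(M)}$.

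**Proof.** For $M\in\mathcal S$ of duration $T>0$, write the moduli of its eigenvalues as $e^{-T\beta_1}\ge\dots\ge e^{-T\beta_N}$. Since $\|M\|\le1$ and $\|M^{-1}\|\le e^{(1+4\nu)T}$, all $\beta_j$ lie in $[0,1+4\nu]$. Put $\Lambda_j=\beta_1+\dots+\beta_j$, so that $\wedge^jM$ has spectral radius $e^{-T\Lambda_j}$.

Let $\mathcal C$ be the closure of the set of all vectors $\beta(M)$. The compact set
$$
\mathcal C_0=\{\beta\in\mathcal C:\Lambda_{mp}(\beta)\ge mp\,\chi_p\}
$$
contains $\beta(e^{-H_0})$. Let $\beta^*$ maximize $\sum_{j=1}^N\Lambda_j$ on $\mathcal C_0$. We claim that $\beta^*_1=\dots=\beta^*_{mp}$.

Suppose that $\beta^*_\ell<\beta^*_{\ell+1}$ for some $\ell<mp$. Take $M$ with $\beta=\beta(M)$ so close to $\beta^*$ that $\Delta=\beta_{\ell+1}-\beta_\ell>0$. Let $\mathcal X$ be the real invariant subspace for the $\ell$ eigenvalues of largest modulus, and let $\mathcal Y$ be the complementary invariant subspace.

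The dominant eigenvalue $\lambda$ of $\wedge^\ell M$ is simple and has modulus $e^{-T\Lambda_\ell}$. Its spectral projection $\Pi$ is a multiple of $[\mathcal X][\mathcal Y^\perp]^T$. Thus
$$
\wedge^\ell M^s=\lambda^s\Pi+D^s\qquad(s\ge1),
$$
where $D$ has spectral radius $e^{-T(\Lambda_\ell+\Delta)}$.

By Lemma 4.3 and (1), some $M'\in\mathcal S$ satisfies $\Pi(\wedge^\ell M')\Pi=0$. Consider $F_s=M^sM'M^s$, which has duration $2sT+T(M')$. In $\wedge^\ell F_s$ the term containing $\lambda^{2s}$ vanishes. Gelfand's formula then gives
$$
\limsup_{s\to\infty}\frac{\log\|\wedge^\ell F_s\|}{2sT}\le-\Lambda_\ell-\frac\Delta2,
\qquad
\limsup_{s\to\infty}\frac{\log\|\wedge^jF_s\|}{2sT}\le-\Lambda_j\quad\text{for all }j .
$$
A spectral radius is at most the norm. So any limit point $\beta'\in\mathcal C$ of $\beta(F_s)$ satisfies $\Lambda_j(\beta')\ge\Lambda_j(\beta)$ for all $j$, with a gain of at least $\Delta/2$ at $j=\ell$.

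Now let $\beta(M)\to\beta^*$ and take a limit point of the corresponding vectors $\beta'$. It lies in $\mathcal C_0$ and has a strictly larger value of $\sum_j\Lambda_j$ than $\beta^*$. This contradiction proves the claim.

It follows that $\beta^*_1\ge\chi_p$. Hence some $M\in\mathcal S$ has spectral radius below $e^{-\chi T(M)}$, and a sufficiently high power of it has the required norm. ∎

These products can be realized by regressors.

**Theorem 4.1.** There are deterministic regressors with $\|\varphi^i_k\|=1$ and
$$
\sum_{j=1}^k\varphi^i_j(\varphi^i_j)^T\succeq\eta(k-2^m)I_m\qquad\text{for all }i,k, \tag{4}
$$
such that, for every $\epsilon>0$,
$$
\|\Psi(k,j)\|\le C_\epsilon k^\epsilon(j/k)^{\rho_p},\qquad1\le j\le k. \tag{5}
$$
If Assumption 2.3 holds, then almost surely $\|\widetilde\Theta_k\|=O(k^{-\rho_p+\epsilon})$ for every $\epsilon>0$ and every initial estimate.

The proof is in Appendix D.

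**Remark 4.1.** These regressors depend neither on $\theta$ nor on the initial estimates. They have $r^i_k=k+1$, and by (4) their information matrices eventually have bounded condition number. Hence they satisfy Assumption 2.2 and every regressor condition of [1, Theorem 4.1].

Combining Theorems 3.1, 3.2(i) and 4.1 gives our main result.

**Theorem 4.2.** Let Assumption 2.1 hold.

(i) If $\kappa_{j+1}-\kappa_j<1$ for all $j<n$, then over all regressor sequences with $R_k\to\infty$,
$$
\max_\varphi\rho(\varphi)=\mu\Big(\frac1m+\frac{\nu\operatorname{tr}L^2}{n}\Big).
$$

(ii) If $p<n$ and $\kappa_{p+1}-\kappa_p>1$, then over all regressor sequences satisfying Assumption 2.2,
$$
\max_\varphi\rho(\varphi)=\mu\Big(\frac1m+\frac\nu p\sum_{j=1}^p\lambda_j^2\Big).
$$

In both cases the regressors of Theorem 4.1 attain the maximum.

**Remark 4.2.** Case (i) applies whenever $\nu<1/4$, and also whenever $\nu<1$ and $\mathcal A\succeq0$. The optimum then depends on the graph only through $\operatorname{tr}L^2/n$. On a ring with all weights $1/3$ and $\nu<1/4$, it equals $\mu(1/m+2\nu/3)$ for every $n\ge3$, although $\lambda_2\to0$ as $n$ grows.

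**Remark 4.3.** The guaranteed exponent $\delta_1$ in [1, Remark 4.1] increases with $\nu$. The optimal exponent need not. Take two sensors with $a_{12}=3/4$ and $\mu<1/5$. Under Assumption 2.2, the optimum is $\mu(1/m+9\nu/8)$ for $\nu<4/9$, and it drops to $\mu/m$ for $4/9<\nu<1$.

**Remark 4.4.** The gain is asymptotic, and the dimension still governs the initial phase. For all regressors,
$$
\|\Psi(k+1,1)\|\ge1-\sqrt{(\mu/m)\log R_k}.
$$
Indeed, $\sum_{j\le k}\alpha^i_j\le\log R_k$, so some unit vector $v$ satisfies $\sum_i\sum_{j\le k}v^TA^i_jv\le(n/m)\log R_k$. Put $x=\mathbf 1\otimes v/\sqrt n$ and $y_j=\Psi(j,1)x-x$. From $y_{j+1}=y_j-\mu G_j(x+y_j)$ and $(\mu G_j)^2\preceq\mu G_j$, we get $\|y_{j+1}\|^2\le\|y_j\|^2+\mu x^TG_jx$. Summing gives $\|y_{k+1}\|^2\le(\mu/m)\log R_k$.

## V. An Example

For two sensors, the limit can be reached by regressors that rotate in opposite directions.

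**Example 5.1.** Let $n=2$, $m=2b$ and $\kappa:=\kappa_2<1$. Fix $T>0$, and write $t=\mu\log k$ uniquely as $t=(bq+l+s)T$, with integers $q\ge0$ and $0\le l<b$, and with $s\in[0,1)$. Put $\vartheta=\pi/4+(q+s)\pi/2$ and
$$
\varphi^1_k=\cos\vartheta\,e_{2l+1}+\sin\vartheta\,e_{2l+2},\qquad
\varphi^2_k=\cos\vartheta\,e_{2l+1}-\sin\vartheta\,e_{2l+2}.
$$
For all $T$ in some nonempty open interval,
$$
k^{-\rho_2}\le\|\Psi(k,1)\|\le Ck^{-\rho_2},\qquad\rho_2=\mu\Big(\frac1m+\frac\kappa2\Big).
$$

**Proof.** The lower bound is Theorem 3.1. For the upper bound, note that $G_k=H(\mu\log k)/(k+1)$, where $H(t)$ is piecewise Lipschitz with period $mT$.

The equation $\dot x=-H(t)x$ splits over the $b$ coordinate planes. Consider the first plane. Let $\iota(t)$ indicate the times at which it is observed, hold $\vartheta$ constant at the other times, and put $u=(\cos\vartheta,\sin\vartheta)^T$. If $x_1,x_2$ are the two sensors' components in this plane, then $x^\pm=x_1\pm\operatorname{diag}(1,-1)x_2$ satisfy
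$$
\dot x^+=-\big(\iota uu^T+\operatorname{diag}(0,\kappa)\big)x^+,\qquad
\dot x^-=-\big(\iota uu^T+\operatorname{diag}(\kappa,0)\big)x^- .
$$
A rotation by $\pi/2$ and a time shift by $bT$ turn one equation into the other. The other planes give time shifts of the same equations. Hence all the planar period maps are similar to the period map $M$ of $x^+$, and $\det M=e^{-2mT\chi_2}$.

For small $T$, the matrix $M$ is close to $I$, so $\operatorname{tr}M>0$. Now let $T>\pi/(1-\kappa)$. The polar angle $\psi$ of $x^+$ obeys
$$
\frac d{dt}(\psi-\vartheta)=\frac\iota2\sin2(\psi-\vartheta)-\frac\kappa2\sin2\psi-\frac{\pi\iota}{2T}.
$$
The sector $\pi/4\le\psi-\vartheta\le3\pi/4$ is forward invariant. When $\iota=1$, the derivative points inward on both boundary rays. When $\iota=0$, these rays lie on the coordinate axes, which are invariant.

The sector turns by $\pi$ in one period, so $-M$ maps a closed quadrant into itself. By the Perron–Frobenius theorem, the invertible matrix $M$ has a negative eigenvalue. Since $\det M>0$, we get $\operatorname{tr}M<0$.

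By continuity, $\operatorname{tr}M=0$ for some $T$, and $(\operatorname{tr}M)^2<4\det M$ on an interval around it. For such $T$, the full period map $\bar M$ is diagonalizable over $\mathbb C$, and all its eigenvalues have modulus $e^{-mT\chi_2}$. Thus $e^{mT\chi_2}\bar M$ is an isometry of some norm.

With $k_j=\lceil e^{jmT/\mu}\rceil$, the error bound for Euler's method gives $\Psi(k_{j+1},k_j)=\bar M+O(1/k_j)$. Since $\sum_j1/k_j<\infty$, the upper bound holds at the times $k_j$. It extends to all $k$ because the factors are contractions and $k_{j+1}/k_j$ is bounded. ∎

For instance, take $a_{12}=1/2$ and the values $m=10$, $\mu=0.25$, $\nu=0.7$ used in the simulation of [1]. The two sensors reach the exponent $0.1125$, while the centralized algorithm with the same step size cannot exceed $0.025$.

## VI. Concluding Remarks

We determined the best convergence exponent of the distributed SG algorithm over all regressors when the spectrum of $\nu L^2$ has no gap of length one or more. When the first such gap is longer than one, we determined it over regressors with regular energies. If $\kappa_2<1$, nonstationary regressors can move the common error into disagreement modes, where the consensus term removes it. This is why the network can converge faster than the centralized SG algorithm.

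Two cases remain open: a first gap of length exactly one, and irregular energies when $p<n$. In both, our results place the optimum between $\rho_p$ and $\rho_n$. It would also be useful to bound the durations in Lemma 4.4, since its proof gives no estimate of them.

## Appendix A. Proof of Theorem 3.2

Fix a small $\delta>0$, and let $k_s$ be the first $k$ with $\mu\log r^1_k\ge s\delta$. Write $\sum^{(s)}$ for the sum over $k_s<k\le k_{s+1}$. Assumption 2.2 gives $\alpha^i_k\to0$ and
$$
\mu{\textstyle\sum^{(s)}}\alpha^i_k=(1+o(1))\,\mu\log\big(r^i_{k_{s+1}}/r^i_{k_s}\big)\to\delta\qquad(s\to\infty)
$$
for every $i$. Since $\mathcal A^Q$ is stochastic, $\mu\sum^{(s)}X_k\to\delta I$. Consequently
$$
\mu{\textstyle\sum^{(s)}}G_k=\delta H_s+o(1), \tag{6}
$$
where $H_s\in\mathcal H$ has the blocks $P_{i,s}=\sum^{(s)}A^i_k\big/\sum^{(s)}\alpha^i_k$. Also, $\sum^{(s)}\|\mu G_k\|\le n(1+4\nu)\delta+o(1)$.

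By Lemma 2.1, $\Psi(k_{s+1}+1,k_s+1)=I-\delta H_s+O(\delta^2)$ for $s\ge s_0(\delta)$. Taking the matrix logarithm gives
$$
\Psi(k_{s+1}+1,k_s+1)=e^{-\delta(H_s+E_s)},\qquad\|E_s\|\le C\delta,
$$
with $C$ independent of $\delta$ and $s$.

Suppose that Lemma 3.1 applies to these generators with $\epsilon=C\delta$ and some $\chi\ge0$. The matrix $\Psi(k_{s_0}+1,1)$ is invertible, and $\|\Psi(k,1)\|$ is nonincreasing. So for large $s$ and $k_{s-1}<k\le k_s$,
$$
\|\Psi(k+1,1)\|\ge c\,e^{-(\chi+C\delta)s\delta}\ge c'R_k^{-\mu(\chi+C\delta)},
$$
where $c,c'>0$ do not depend on $k$. As $\delta$ is arbitrary, it remains to verify the hypotheses of that lemma.

(i) Let $v_1,\dots,v_q$ be orthonormal eigenvectors of $K$ for $\kappa_1,\dots,\kappa_q$, and take $\mathcal U=\operatorname{span}(v_1,\dots,v_q)\otimes\mathbb R^m$. Every $H\in\mathcal H$ satisfies $H_{11}\preceq(\kappa_q+1)I$ and $H_{22}\succeq\kappa_{q+1}I$. Moreover,
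$$
\operatorname{tr}H_{11}=\sum_{j\le q}\Big(m\kappa_j+\sum_iv_j(i)^2\operatorname{tr}P_i\Big)=mq\,\chi_q .
$$
For small $\delta$, the lemma therefore applies with $\chi=\chi_q$.

(ii) Call the limits $P_i$. They are positive semidefinite with trace one. Put $D^i_k=\sum_{j\le k}\varphi^i_j(\varphi^i_j)^T-r^i_kP_i$, which is $o(r^i_k)$. Summation by parts gives
$$
{\textstyle\sum^{(s)}}(A^i_k-\alpha^i_kP_i)
={\textstyle\sum^{(s)}}\frac{D^i_k-D^i_{k-1}}{r^i_k}
=o(1)\big(2+{\textstyle\sum^{(s)}}\alpha^i_k\big)\to0 .
$$
Hence (6) holds with one fixed $H\in\mathcal H$ in place of $H_s$.

Averaging the quadratic form of $H$ over the vectors $\mathbf 1\otimes e_a/\sqrt n$ shows that $\lambda_{\min}(H)\le1/m$. The matrix $H$ is not scalar, because $K$ is not diagonal. Let $\mathcal U$ be its lowest eigenspace. For small $\delta$, the lemma applies with $\chi=1/m$. ∎

## Appendix B. Proof of Lemma 4.1

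We use the following fact here and in Appendix C. For every nonempty proper subset $J\subset\{1,\dots,n\}$,
$$
K_{J^c,J}\ne0. \tag{7}
$$
Otherwise $K$ would be block diagonal, and the indicator vector of $J$ would lie in its kernel.

Let $\mathfrak g$ be the Lie algebra generated by $\mathcal H_\eta$.

**Step 1: $\mathfrak gx=\mathbb R^N$ for every $x\ne0$.** Differences of elements of $\mathcal H_\eta$ span the matrices $E_{ii}\otimes B$ with $B$ symmetric and traceless. Their commutators supply the skew-symmetric $B$. Thus $E_{ii}\otimes B\in\mathfrak g$ for every traceless $B$.

Let $F$ be the $m\times m$ cyclic permutation matrix. Both $F$ and $F^{-1}$ are traceless, and for $i\ne j$,
$$
\big[E_{jj}\otimes F,[H_0,E_{ii}\otimes F^{-1}]\big]=K_{ij}(E_{ji}+E_{ij})\otimes I_m .
$$
By (7), the graph of the nonzero off-diagonal entries of $K$ is connected. For distinct $i,j,l$, we have $[E_{lj}+E_{jl},E_{ji}\pm E_{ij}]=E_{li}\mp E_{il}$. Following simple paths, we obtain $(E_{ji}\pm E_{ij})\otimes I_m\in\mathfrak g$ for all $i\ne j$, with some choice of sign. Its commutator with $E_{jj}\otimes B$ shows that $(E_{ji}\mp E_{ij})\otimes B\in\mathfrak g$ for all traceless $B$.

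Let $x$ have blocks $x_1,\dots,x_n$, with $x_i\ne0$. Since $m\ge2$, a traceless matrix can map any nonzero vector to any vector. If $x_j\ne0$, apply $E_{jj}\otimes B$ to $x$. If $x_j=0$, apply $(E_{ji}\mp E_{ij})\otimes B$. In either case we obtain every vector supported on block $j$.

**Step 2: General position.** This is a linear instance of Kleiman's transversality argument [15]. Let $\mathcal G$ be the closure in $GL(N,\mathbb R)$ of the group generated by $\mathcal S$. Its Lie algebra contains $\mathcal H_\eta$, and hence contains $\mathfrak g$. Choose $M\in\mathcal G$ to maximize the dimension $r$ of the image of $M\mathcal X$ in $\mathbb R^N/\mathcal Y$.

Suppose that $0\ne x\in M\mathcal X\cap\mathcal Y$. Then $M\mathcal X+\mathcal Y\ne\mathbb R^N$, so Step 1 gives $B\in\mathfrak g$ with $Bx\notin M\mathcal X+\mathcal Y$. Take $y_1,\dots,y_r\in M\mathcal X$ independent modulo $\mathcal Y$. As $\epsilon\to0$, the vectors
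$$
e^{\epsilon B}y_1,\ \dots,\ e^{\epsilon B}y_r,\ \epsilon^{-1}e^{\epsilon B}x
$$
converge modulo $\mathcal Y$ to the independent vectors $y_1,\dots,y_r,Bx$. This contradicts the maximality of $r$. Hence $M\mathcal X\cap\mathcal Y=\{0\}$.

This condition is open, so it holds for some product $e^{-t_sH_s}\cdots e^{-t_1H_1}$ with real $t_j$. The pairing in (1) is then a real analytic function of $(t_1,\dots,t_s)$ that is not identically zero. It cannot vanish on the whole positive orthant. ∎

## Appendix C. Proof of Lemma 4.2

**Step 1: A generic diagonal perturbation.** We show that, for almost every $h\in\mathbb R^n$, no eigenvector of $K+\operatorname{diag}(h)$ has a zero entry. The spectrum is then simple, because an eigenspace of dimension at least two contains a nonzero vector with a zero entry.

Suppose that an eigenvector $u$ with eigenvalue $\gamma$ has support $J\ne\{1,\dots,n\}$. Then
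$$
K_{J^c,J}u_J=0,\qquad h_i=\gamma-(Ku)_i/u_i\quad(i\in J).
$$
Normalize one entry of $u_J$ to one. By (7), $|J|\ge2$ and $u_J$ lies in an affine space of dimension at most $|J|-2$. The vector $h$ is a smooth function of $(u_J,\gamma,h_{J^c})$, and these comprise at most $n-1$ parameters. So such vectors $h$ form a null set.

Since $m\ge2$, each map $(h^1,\dots,h^m)\mapsto h^a$ sends the subspace $\sum_ah^a=0$ onto $\mathbb R^n$. We may therefore choose $h^1,\dots,h^m$ outside this null set, with zero sum and $\|h^a\|_\infty<\eta$. The increasing eigenvalues $\kappa_{j,a}$ of $K+\operatorname{diag}(h^a)$ satisfy $|\kappa_{j,a}-\kappa_j|<\eta$.

**Step 2: Forcing a crossing.** Let $\Omega=\{c\in\mathbb R^m:c_a>2\eta,\ \sum_ac_a=1\}$. For $c\in\Omega$, the blocks
$$
P_i=\operatorname{diag}(c_1+h^1_i,\dots,c_m+h^m_i)
$$
define a matrix $H(c)\in\mathcal H_\eta$. Its eigenvalues are $\kappa_{j,a}+c_a$. The corresponding eigenvectors have the form $u\otimes e_a$, where $u$ has no zero entry.

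Eigenvalues with the same index $a$ never coincide. Triple eigenvalues are thus impossible if $m=2$, and otherwise occur only on finitely many affine subspaces of codimension two in the affine hull of $\Omega$. Removing these leaves a connected dense subset $\Omega'\subset\Omega$. It suffices to find $c\in\Omega'$ at which the $\ell$th and $(\ell+1)$th eigenvalues agree.

Suppose there is none. Then the set $\mathcal I$ of labels $(j,a)$ of the lowest $\ell$ eigenvalues is locally constant, and hence constant on $\Omega'$. Let $(j,a)\in\mathcal I$ and $(l,b)\notin\mathcal I$ with $a\ne b$. Then $\kappa_{l,b}-\kappa_{j,a}>c_a-c_b$ throughout $\Omega'$, and the supremum of the right side is $1-2m\eta$. Therefore
$$
\kappa_l-\kappa_j\ge1-(2m+2)\eta>g .
$$
Equivalently,
$$
(j,a)\in\mathcal I,\quad b\ne a,\quad\kappa_l\le\kappa_j+g\quad\Longrightarrow\quad(l,b)\in\mathcal I .
$$
Applying this rule twice to any element of $\mathcal I$ shows that $\mathcal I$ contains every $(1,a)$. By the definition of $g$ and induction, it contains every $(j,a)$ with $j\le p$. Thus $\ell\ge mp$, a contradiction. ∎

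## Appendix D. Proof of Theorem 4.1

**Step 1: Realizing one product.** Let $P=\sum_a\pi_av_av_a^T$ be a spectral decomposition of a positive semidefinite matrix of trace one. The $2^m$ vectors $\sum_a\pm\sqrt{\pi_a}\,v_a$ have unit length, and their outer products sum to $2^mP$.

Divide time into consecutive cycles of $2^m$ steps. We say that a cycle *uses* $H\in\mathcal H_\eta$ if sensor $i$ runs through these vectors for the block $P_i$ of $H$. Any regressors built in this way satisfy (4), and they have $r^i_k=k+1$ and $X_k=I/(k+1)$. By Lemma 2.1, a cycle that starts at $k$ and uses $H$ has the transition matrix
$$
I-\mu\log\Big(\frac{k+2^m}{k}\Big)H+O(k^{-2}), \tag{8}
$$
uniformly in $H$.

Let $M\in\mathcal S$ have duration $T>0$. It is the transition matrix of $\dot x=-H(t)x$ over $[0,T]$ for a piecewise constant $H(t)\in\mathcal H_\eta$. Given a cycle start $j$, let $j'$ be the first cycle start with $j'\ge je^{T/\mu}$. Let the cycle starting at $k\in[j,j')$ use $H(\mu\log(k/j))$. We call $[j,j')$ an *epoch* for $M$.

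For large $j$, the main terms in (8) are contractions, and the errors sum to $O(1/j)$. The main terms form an Euler scheme whose mesh tends to zero. Hence
$$
\Psi(j',j)\to M,\qquad\mu\log(j'/j)\to T\qquad(j\to\infty). \tag{9}
$$

**Step 2: Concatenation.** Choose positive numbers $\chi^{(l)}$ increasing strictly to $\chi_p$, and let $M_l$ be given by Lemma 4.4 for $\chi^{(l)}$. By (9), there are increasing thresholds $j_l\to\infty$ such that every epoch for $M_l$ starting at $j\ge j_l$ satisfies
$$
\|\Psi(j',j)\|\le(j/j')^{\mu\chi^{(l)}},\qquad j'/j\le j^{1/l}.
$$
Build successive epochs from time $1$. In the epoch starting at $j$, use $M_l$ for the largest $l$ with $j_l\le j$, or $M_1$ if there is no such $l$.

Fix $\epsilon\in(0,\rho_p)$. All but finitely many epochs have $\mu\chi^{(l)}\ge\rho_p-\epsilon$ and $1/l\le\epsilon$. Thus $\|\Psi(b,a)\|\le C(a/b)^{\rho_p-\epsilon}$ for all epoch boundaries $a\le b$. Also, every epoch starting by time $k$ has endpoint ratio at most $Ck^\epsilon$.

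Given $j\le k$, let $a$ and $b$ be the first and last boundaries in $[j,k]$. Then $a/j$ and $k/b$ are at most $Ck^\epsilon$. All factors are contractions and $\rho_p<1/2$, so
$$
\|\Psi(k,j)\|\le\|\Psi(b,a)\|\le Ck^{2\epsilon}(j/k)^{\rho_p}.
$$
If $[j,k]$ contains no boundary, then $k/j\le Ck^\epsilon$, and the same bound follows from $\|\Psi(k,j)\|\le1$. This proves (5).

**Step 3: The noise.** We use the tails of the noise series, as in [1] and [2]. By (3), we can choose $\delta\in(\rho_p,1/2)$. The martingale differences $k^\delta w_k$ have almost surely summable conditional variances, so $\sum_kk^\delta w_k$ converges a.s. Summation by parts gives
$$
W_k:=\sum_{j\ge k}w_j=O(k^{-\delta})\quad\text{a.s.}
$$
By (2), the vector $\zeta_k=\widetilde\Theta_k-\mu W_k$ satisfies
$$
\zeta_{k+1}=(I-\mu G_k)\zeta_k-\mu^2G_kW_k .
$$
Since $\|G_k\|=O(1/k)$, (5) yields
$$
\|\zeta_k\|=O\Big(k^{\epsilon-\rho_p}\Big(1+\sum_{j<k}j^{\rho_p-1-\delta}\Big)\Big)=O(k^{\epsilon-\rho_p}).
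$$
The same bound follows for $\widetilde\Theta_k$. The exceptional null set depends neither on $\epsilon$ nor on the initial estimate. ∎

## References

[1] D. Gan and Z. Liu, "Convergence of the distributed SG algorithm under cooperative excitation condition," arXiv:2203.02743, 2022.

[2] H. F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[3] S. Yao and L. Zhang, "On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation," arXiv:2511.19981, 2025.

[4] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[5] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs," arXiv:1011.1677, 2010.

[6] S. Pu, A. Olshevsky, and I. Ch. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," arXiv:1906.02702, 2019.

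[7] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[8] J. Bochi and M. Viana, "The Lyapunov exponents of generic volume-preserving and symplectic maps," *Ann. of Math.*, vol. 161, 2005.

[9] J. Bochi and C. Bonatti, "Perturbation of the Lyapunov spectra of periodic orbits," arXiv:1004.5029, 2010.

[10] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," arXiv:1309.0319, 2013.

[11] M. P. Wojtkowski, "Monotonicity, J-algebra of Potapov and Lyapunov exponents," *Proc. Sympos. Pure Math.*, vol. 69, 2001.

[12] G. Herzberg and H. C. Longuet-Higgins, "Intersection of potential energy surfaces in polyatomic molecules," *Discuss. Faraday Soc.*, vol. 35, 1963.

[13] A. L. dos Santos and L. A. B. San Martin, "Controllability of control systems on complex simple Lie groups and the topology of flag manifolds," *J. Dyn. Control Syst.*, vol. 19, 2013.

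[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[15] S. L. Kleiman, "The transversality of a general translate," *Compositio Math.*, vol. 28, 1974.
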